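# Solution Continuity and Hidden Polyhedrality in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the maximal monotone operators $T$ on $\mathbb R^n$ with the following property: for every system of linear constraints, the solution set of the associated variational inequality is Lipschitzian on its domain as a function of the right-hand side, with a modulus independent of the constant term. They are the operators for which each component $\langle \ell,T\rangle$ is nondecreasing in an open cone of directions around $\ell$. Our main theorem shows that for subdifferentials the property forces a finite polyhedral structure. In particular, the gradient of a $C^2$ convex function has it exactly when the Hessians lie in a finitely generated cone of positive semidefinite matrices. For general $T$, the corresponding structure is present exactly when both $T$ and $T^{-1}$ have the property. We also obtain a converse of the Dikin–Stewart–Todd theorem, and we identify the operators whose moduli are at most a fixed multiple of those of the Euclidean projector.

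**Keywords** variational inequalities · sensitivity · polyhedrality · monotone operators

**Mathematics Subject Classification** 90C31 · 90C33 · 49J53 · 47H05

## 1 Introduction

The right-hand sides of the constraints in an equilibrium model usually represent demands, capacities, or measurements, and these are seldom known exactly. One would like an error in them to cause at most a proportional error in the solution. When the constraints are linear, several quite different hypotheses on the operator are known to guarantee this. We ask here which operators give such a guarantee for all linear constraints.

Let $T$ be a maximal monotone operator on $\mathbb R^n$. Let $S$ be a graph-convex polyhedral multifunction from some $\mathbb R^m$ to $\mathbb R^n$, so that

$$S(u)=\{x\mid Ax\le Eu+c\}\tag{1}$$

for fixed $A$, $E$, and $c$. Writing $N_{S(u)}$ for the normal-cone operator, we study the generalized equation

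$$w\in T(x)+N_{S(u)}(x).\tag{2}$$

For single-valued $T$ this is a variational inequality over $S(u)$. For $T=\partial\varphi$ it is the usual optimality condition for minimizing $\varphi(x)-\langle w,x\rangle$ on $S(u)$.

Lipschitz continuity in $u$ is known for linear programs [7] and convex quadratic programs [4]. Yen [17] proved it for the Euclidean projector. Robinson and Lu [11, Theorem 2], answering a question of Pang, gave a global bound for strongly monotone Lipschitzian functions. Separable convex network problems satisfy bounds that need neither of those hypotheses [3]. Local results appear in [6] and [8]. Robinson [10] found the exact class among monotone *linear* maps: it consists of the cocoercive ones. We know of no earlier characterization for nonlinear or multivalued operators.

Section 2 gives such a characterization, for moduli that do not depend on $w$, and applies it to global solution bounds. Section 3 contains the main result, Theorem 3. It shows that a subdifferential has the Lipschitz property if and only if, for a single matrix $B$, its increments obey the sign rule satisfied by all functions $\sum_j g_j((Bx)_j)$ with $g_j$ convex. Thus a purely metric requirement produces finitely many distinguished directions. For operators that are not subdifferentials, the same structure is equivalent to the Lipschitz property together with its dual. Section 4 examines what remains when the dual property is absent.

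All norms are Euclidean unless otherwise stated, and the matrix $A$ is never perturbed. The standard facts about monotone operators that we use are in [14, Chapter 12].

## 2 Lipschitz continuity and conical monotonicity

Section 2.1 defines the properties that we will compare. Section 2.2 characterizes the Lipschitz properties, and Section 2.3 derives solution bounds.

### 2.1 Definitions

A multifunction $F$ is *Lipschitzian on its domain* with modulus $\tau$ if the Pompeiu–Hausdorff distance between $F(u)$ and $F(u')$ is at most $\tau\|u'-u\|$ whenever both sets are nonempty. With (2) we associate the solution set and the set of operator values at solutions:

$$X_T(w,u)=\{x\mid w\in T(x)+N_{S(u)}(x)\},$$

$$Y_T(w,u)=\{y\mid y\in T(x)\text{ and }w-y\in N_{S(u)}(x)\text{ for some }x\}.$$

As in [11], we work with a collection $\mathscr F$ of operators, which may have just one member. Its members are always maximal monotone on $\mathbb R^n$, and $\mathscr F^{-1}$ is the collection of their inverses.

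**Definition 1** $\mathscr F$ is *primal Lipschitzian* if for each $S$ of the form (1) there is a $\tau$ such that, for all $T\in\mathscr F$ and all $w$, $X_T(w,\cdot)$ is Lipschitzian on its domain with modulus $\tau$. It is *dual Lipschitzian* if for each such $S$ there is a $\tau$ such that, for all $T\in\mathscr F$ and all $u$, the same is true of $Y_T(\cdot,u)$.

For $T=N_{\mathbb R^n_+}$ and equality constraints, these properties concern the solutions of a linear program as functions of the right-hand side, and its reduced costs as functions of the objective.

An *increment* of $\mathscr F$ is a pair $(\xi,\eta)=(x'-x,y'-y)$, where $(x,y)$ and $(x',y')$ lie in the graph of the same member of $\mathscr F$. For a unit vector $\ell$ and $0<\delta\le1$, define the open cone

$$\Gamma(\ell,\delta)=\{\xi\mid \|\xi-t\ell\|<\delta t\text{ for some }t>0\}.$$

**Definition 2** $\mathscr F$ is *conically monotone* if for each unit vector $\ell$ there is a $\delta(\ell)\in(0,1]$ such that $\langle\ell,\eta\rangle\ge0$ for every increment with $\xi\in\Gamma(\ell,\delta(\ell))$.

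Ordinary monotonicity requires this inequality only when $\xi$ is a positive multiple of $\ell$. We do not require the numbers $\delta(\ell)$ to be bounded away from zero.

**Definition 3** $\mathscr F$ is *fan monotone* if there is a matrix $B$, with rows $b_1,\dots,b_p$, such that for every increment there are real numbers $\theta_j$ with

$$\eta=\sum_{j=1}^p\theta_jb_j,\qquad \theta_j\langle b_j,\xi\rangle\ge0\quad(j=1,\dots,p).\tag{3}$$

This is the sign rule of monotropic programming [13]. It holds for $T(x)=\sum_j t_j(\langle b_j,x\rangle)b_j$ whenever the $t_j$ are monotone on $\mathbb R$. In particular, the collection $\{N_{S(u)}\mid u\in\operatorname{dom}S\}$ is fan monotone with $B=A$.

For a cone $C$, write $C^*=\{\eta\mid\langle\xi,\eta\rangle\ge0\text{ for all }\xi\in C\}$.

**Lemma 1** *$\mathscr F$ is fan monotone if and only if its increments lie in a finite union of sets $C\times C^*$, with each $C$ a polyhedral convex cone. In that case $\mathscr F^{-1}$ is fan monotone, and both collections are conically monotone.*

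*Proof* Given (3), choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_j\theta_j\ge0$ and $\sigma_j\langle b_j,\xi\rangle\ge0$. Then $(\xi,\eta)\in C\times C^*$ for $C=\{\zeta\mid\sigma_j\langle b_j,\zeta\rangle\ge0\text{ for all }j\}$. For the converse, take as rows of $B$ finite sets of generators of all the cones $C^*$. The assertion about $\mathscr F^{-1}$ follows from $C^{**}=C$.

Given $\ell$, choose $\delta$ so small that $\Gamma(\ell,\delta)$ misses each of the finitely many cones $C$ not containing $\ell$. If $(\xi,\eta)\in C\times C^*$ and $\xi\in\Gamma(\ell,\delta)$, then $\ell\in C$, and so $\langle\ell,\eta\rangle\ge0$. ∎

### 2.2 A characterization

**Theorem 1** *For a collection $\mathscr F$ of maximal monotone operators on $\mathbb R^n$, the following are equivalent:*

*a. $\mathscr F$ is primal Lipschitzian.*

*b. The primal requirement of Definition 1 holds for each translated ray $S(u)=u+\mathbb R_+\ell$, where $\|\ell\|=1$.*

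*c. $\mathscr F$ is conically monotone.*

*Moreover, $\mathscr F$ is dual Lipschitzian if and only if $\mathscr F^{-1}$ is conically monotone.*

For a single monotone matrix $W$, condition (c) says that $\langle\ell,W\ell\rangle=0$ implies $W^\top\ell=0$. This is cocoercivity, in agreement with [10].

The proof uses a regularization that treats $T$ and $T^{-1}$ alike. For $0<\varepsilon<1$ define $T^\varepsilon$ by

$$\operatorname{gph}T^\varepsilon=\{(x+\varepsilon y,\;y+\varepsilon x)\mid y\in T(x)\}.$$

Then $(T^\varepsilon)^{-1}=(T^{-1})^\varepsilon$. Also $T^\varepsilon=(1-\varepsilon^2)T_\varepsilon+\varepsilon I$, where $T_\varepsilon=(T^{-1}+\varepsilon I)^{-1}$ is the Yosida approximation. Hence $T^\varepsilon$ is single-valued, Lipschitzian, and strongly monotone on all of $\mathbb R^n$. If $T$ is the subdifferential of a closed proper convex function, then $T^\varepsilon$ is a gradient.

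**Lemma 2** *Let $T$ be maximal monotone.*

*a. If $T$ is conically monotone, then each increment $(\zeta,\omega)$ of $T^\varepsilon$ with $\zeta\in\Gamma(\ell,\delta(\ell)/2)$ satisfies $\langle\ell,\omega\rangle>0$.*

*b. Let $Q$ be maximal monotone and suppose that $T+Q$ has a zero. Then $T^\varepsilon+Q$ has a unique zero $z_\varepsilon$, and along some sequence $\varepsilon\downarrow0$ these points converge to a zero of $T+Q$.*

*Proof* For (a), there is an increment $(\xi,\eta)$ of $T$ with $\zeta=\xi+\varepsilon\eta$ and $\omega=(1-\varepsilon^2)\eta+\varepsilon\zeta$. Choose $t>0$ with $\|\zeta-t\ell\|<\delta(\ell)t/2$. If $\langle\ell,\eta\rangle<0$, then

$$\varepsilon\|\eta\|^2\le\langle\zeta,\eta\rangle\le\langle\zeta-t\ell,\eta\rangle ,$$

so $\varepsilon\|\eta\|<\delta(\ell)t/2$. This puts $\xi$ in $\Gamma(\ell,\delta(\ell))$, a contradiction. Thus $\langle\ell,\eta\rangle\ge0$. As $\langle\ell,\zeta\rangle>0$, the claim follows.

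For (b), the operator $T^\varepsilon+Q$ is maximal monotone and strongly monotone, so it has a unique zero. Write $z_\varepsilon=x+\varepsilon y$, where $y\in T(x)$ and $-(y+\varepsilon x)\in Q(z_\varepsilon)$. Choose $\bar y\in T(\bar x)$ with $-\bar y\in Q(\bar x)$. Monotonicity of $Q$ gives

$$\langle x+\varepsilon y-\bar x,\;y+\varepsilon x-\bar y\rangle\le0 .$$

Expanding, using $\langle x-\bar x,y-\bar y\rangle\ge0$, and dividing by $\varepsilon$, we obtain

$$\|x\|^2+\|y\|^2+\varepsilon\langle x,y\rangle\le\langle\bar x,x\rangle+\langle\bar y,y\rangle .$$

Therefore $\|(x,y)\|\le2\|(\bar x,\bar y)\|$. The graphs of $T$ and $Q$ are closed, so any cluster point of $(x,y)$ as $\varepsilon\downarrow0$ yields a zero of $T+Q$. ∎

The next proposition covers the primal and dual cases together. Its compactness argument is related to Stewart's argument for diagonal scalings [15].

**Proposition 1** *Let $\mathscr F$ be conically monotone, and let $Q_u$, $u\in U\subset\mathbb R^m$, be maximal monotone. Suppose that for each unit vector $\ell$ there is a $\gamma(\ell)\in(0,1]$ such that, for all $v\in Q_u(x)$ and $v'\in Q_{u'}(x')$,*

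$$x'-x\in\Gamma(\ell,\gamma(\ell)),\quad\|u'-u\|\le\gamma(\ell)\|x'-x\|\quad\Longrightarrow\quad\langle\ell,v'-v\rangle\ge0.\tag{4}$$

*Then for each $T\in\mathscr F$ and each $w$, the multifunction $u\mapsto(T+Q_u)^{-1}(w)$ is Lipschitzian on its domain, with a modulus depending only on the functions $\delta$ and $\gamma$.*

*Proof* Cover the unit sphere by finitely many cones $\Gamma(\ell_k,\min\{\delta(\ell_k)/2,\gamma(\ell_k)\})$, and put $\tau=\max_k1/\gamma(\ell_k)$.

Let $u$ and $u'$ lie in the domain, and let $x_0$ be a solution for $u$. Choose $y_0\in T(x_0)$ with $w-y_0\in Q_u(x_0)$. Replace $T$ by $T(\cdot+x_0)-y_0$, and each $Q_s$ by $Q_s(\cdot+x_0)+y_0-w$. This changes neither the increments of $T$ nor (4), and it reduces us to the case $x_0=y_0=w=0$.

Let $z_\varepsilon$ be the zero of $T^\varepsilon+Q_{u'}$, and put $\omega=T^\varepsilon(z_\varepsilon)$. Suppose that $\|z_\varepsilon\|>\tau\|u'-u\|$. Then $z_\varepsilon$ lies in one of the chosen cones, say the $k$th. As $T^\varepsilon(0)=0$, Lemma 2(a) gives $\langle\ell_k,\omega\rangle>0$. But $0\in Q_u(0)$ and $-\omega\in Q_{u'}(z_\varepsilon)$, so (4) gives $\langle\ell_k,\omega\rangle\le0$.

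This contradiction shows that $\|z_\varepsilon\|\le\tau\|u'-u\|$. By Lemma 2(b), some solution for $u'$ lies within this distance of $x_0$. The roles of $u$ and $u'$ are symmetric. ∎

*Proof of Theorem 1* Clearly (a) implies (b).

Assume (b), fix $\ell$, and let $\tau$ be the corresponding modulus. We claim that every increment satisfies

$$\langle\ell,\eta\rangle<0\quad\Longrightarrow\quad\|\xi\|\le\tau\|\xi-t\ell\|\ \text{ for all }t>0.\tag{5}$$

Let the increment come from $y\in T(x)$ and $y'\in T(x')$, and take $w=y'$. Then $w-y=\eta$ is normal to $S(x)=x+\mathbb R_+\ell$ at $x$, so $x\in X_T(w,x)$. A solution $x+s\ell$ with $s>0$ would have an operator value $\hat y$ with $\langle\ell,\hat y\rangle=\langle\ell,y'\rangle<\langle\ell,y\rangle$, contrary to monotonicity. Hence $X_T(w,x)=\{x\}$. On the other hand $x'\in X_T(w,x'-t\ell)$, which proves (5).

Now put $\delta=1/(1+\tau)$. If $\|\xi-t\ell\|<\delta t$, then $\|\xi\|>(1-\delta)t=\tau\delta t\ge\tau\|\xi-t\ell\|$. Thus (5) gives (c).

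Assume (c). We verify (4) for $Q_u=N_{S(u)}$, $u\in\operatorname{dom}S$. Let $a_i$ be the rows of $A$. Choose $\gamma\in(0,1]$ so that

$$(2\|a_i\|+\|E\|)\gamma<|\langle a_i,\ell\rangle|\quad\text{whenever }\langle a_i,\ell\rangle\ne0.$$

Under the premise of (4), the unit vector in the direction of $\xi=x'-x$ lies within $2\gamma$ of $\ell$. If constraint $i$ is active at $(u',x')$, then

$$\langle a_i,\xi\rangle\ge(E(u'-u))_i\ge-\|E\|\gamma\|\xi\|,$$

and the choice of $\gamma$ forces $\langle a_i,\ell\rangle\ge0$. Likewise $\langle a_i,\ell\rangle\le0$ if constraint $i$ is active at $(u,x)$. Normal vectors are nonnegative combinations of active rows, so $\langle\ell,v'\rangle\ge0\ge\langle\ell,v\rangle$. Proposition 1 now gives (a).

For the last assertion, first suppose that $\mathscr F^{-1}$ is conically monotone. For fixed $u\in\operatorname{dom}S$, the set $Y_T(w,u)$ consists of the zeros of $T^{-1}+Q_w$, where

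$$Q_w(y)=-N_{S(u)}^{-1}(w-y)$$

is maximal monotone. If $v\in Q_w(y)$ and $v'\in Q_{w'}(y')$, then $((y'-y)-(w'-w),\,v'-v)$ is an increment of $N_{S(u)}^{-1}$. By Lemma 1 these inverses are conically monotone, with a function $\delta_A$ independent of $u$. Thus (4) holds with $\gamma=\delta_A/3$, and Proposition 1 shows that $\mathscr F$ is dual Lipschitzian.

Conversely, for the halfspaces $S(\beta)=\{x\mid\langle\ell,x\rangle\ge\beta\}$ and any $z\in\mathbb R^n$ we have

$$Y_T(w,\langle\ell,z\rangle)=\{y\mid z\in T^{-1}(y)+N_{w+\mathbb R_+\ell}(y)\}.$$

So if $\mathscr F$ is dual Lipschitzian, then $\mathscr F^{-1}$ satisfies (b), and hence (c). ∎

For continuous functions $f:\mathbb R^n\to\mathbb R^n$, the primal property itself forces monotonicity. Indeed, suppose that $g(s)=\langle\ell,f(x+s\ell)\rangle$ satisfies $g(0)>\langle\ell,w\rangle>g(b)$ for some $b>0$ and some $w$. Let $a$ be the last point of $[0,b]$ at which $g=\langle\ell,w\rangle$, and take $S(u)=\{x+s\ell\mid u\le s\le b\}$. Then $x+a\ell$ is a solution for $u=a$, whereas $x+b\ell$ is the only solution for $a<u<b$.

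### 2.3 Application: global solution bounds

Theorem 1 shows exactly what can replace the Lipschitz hypothesis on the functions in [11, Theorem 2].

**Corollary 1** *Let $\mathscr F$ consist of continuous functions on $\mathbb R^n$ that are strongly monotone with modulus $\alpha$, and suppose it is closed under addition of constants. For $u\in\operatorname{dom}S$, let $x(f,u)$ be the zero of $f+N_{S(u)}$. Then $\mathscr F$ is conically monotone if and only if for each $S$ there is a $\tau$ such that*

$$\|x(f',u')-x(f,u)\|\le\tau\|u'-u\|+\alpha^{-1}\|f'[x(f,u)]-f[x(f,u)]\|$$

*for all $f,f'\in\mathscr F$ and $u,u'\in\operatorname{dom}S$.*

*Proof* With $f'=f$ the bound says that $\mathscr F$ is primal Lipschitzian, so it implies conical monotonicity. For the other direction, put $x=x(f,u)$ and $\hat x=x(f',u)$. Then $\langle f'(\hat x)-f(x),\hat x-x\rangle\le0$, so $\alpha\|\hat x-x\|\le\|f'(x)-f(x)\|$. Theorem 1 bounds $\|x(f',u')-\hat x\|$. ∎

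The modulus in [11] is a fixed multiple of a modulus for the projector. We can determine when a bound of that form holds, together with the best multiple. Let $\tau_0(S)$ be the least number that is a Lipschitz modulus of $u\mapsto\Pi_{S(u)}(z)$ on $\operatorname{dom}S$ for every $z$. It is finite by [17], or by Theorem 1 with $T=I$.

An operator is *$\delta$-monotone* if all its increments satisfy

$$\langle\xi,\eta\rangle\ge\delta\|\xi\|\,\|\eta\|.\tag{6}$$

This condition is known in the theory of quasiconformal mappings; see Kovalev [5].

**Theorem 2** *Let $T$ be maximal monotone and $0<\delta\le1$. Then $X_T(w,\cdot)$ is Lipschitzian on its domain with modulus $\tau_0(S)/\delta$, for all $S$ and $w$, if and only if $T$ is $\delta$-monotone.*

*Proof* For a translated ray $S(u)=u+R$ we have $\Pi_{S(u)}(z)=z-(I-\Pi_R)(z-u)$, so $\tau_0(S)\le1$. The stated Lipschitz property therefore gives (5) with $\tau=1/\delta$, for every $\ell$. If $\eta\ne0$, it follows that the distance from $\xi$ to the halfspace $\{\zeta\mid\langle\zeta,\eta\rangle<0\}$ is at least $\delta\|\xi\|$. That distance is $\langle\xi,\eta\rangle/\|\eta\|$, so (6) holds.

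For the converse, let $v\in N_{S(u)}(x)$ and $v'\in N_{S(u')}(x')$. For $\mu>0$ we have $\Pi_{S(u)}(x+\mu v)=x$. Hence $\Pi_{S(u')}(x+\mu v)=x+e_\mu$ with $\|e_\mu\|\le\tau_0(S)\|u'-u\|$. Monotonicity of $N_{S(u')}$ gives

$$\langle x'-x-e_\mu,\;v'-v+e_\mu/\mu\rangle\ge0.$$

Letting $\mu\to\infty$, we find that

$$\langle x'-x,\,v-v'\rangle\le\tau_0(S)\|u'-u\|\,\|v-v'\|.\tag{7}$$

If $T$ is $\delta$-monotone then so is $T^\varepsilon$, because $\xi+\varepsilon\eta$ and $\eta+\varepsilon\xi$ lie in the convex cone generated by $\xi$ and $\eta$. In the notation of the proof of Proposition 1, (7) gives

$$\delta\|z_\varepsilon\|\,\|\omega\|\le\langle z_\varepsilon,\omega\rangle\le\tau_0(S)\|u'-u\|\,\|\omega\|.$$

Since $\omega=0$ only if $z_\varepsilon=0$, we have $\|z_\varepsilon\|\le\tau_0(S)\|u'-u\|/\delta$. Lemma 2(b) completes the proof. ∎

A function that is strongly monotone with modulus $\alpha$ and Lipschitzian with modulus $M$ satisfies (6) with $\delta=\alpha/M$. The resulting factor is $M/\alpha$, whereas the splitting argument of [11] gives one of order $(M/\alpha)^2$.

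## 3 Polyhedrality as a consequence of Lipschitz continuity

Conical monotonicity imposes a separate condition for each of infinitely many directions, with no uniformity among them. Fan monotonicity is described by one finite matrix. Nevertheless, the first condition implies the second when it holds for both $\mathscr F$ and $\mathscr F^{-1}$, or when the operators are subdifferentials.

A matrix $G$ is *cocoercive* if $\langle\xi,G\xi\rangle\ge\kappa\|G\xi\|^2$ for some $\kappa>0$ and all $\xi$. We write $\operatorname{pos}\mathscr G$ for the set of nonnegative combinations of a finite set $\mathscr G$. It is a closed convex cone.

**Theorem 3** *For a collection $\mathscr F$ of maximal monotone operators on $\mathbb R^n$, the following are equivalent:*

*a. $\mathscr F$ is both primal and dual Lipschitzian.*

*b. There is a finite set $\mathscr G$ of cocoercive matrices such that, for each $T\in\mathscr F$ and $\varepsilon\in(0,1)$, the Jacobian of $T^\varepsilon$ lies in $\operatorname{pos}\mathscr G$ almost everywhere.*

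*c. $\mathscr F$ is fan monotone.*

*If $\mathscr F$ consists of subdifferentials of closed proper convex functions, then either one of the two properties in (a) implies all of these statements.*

In particular, $\partial\varphi$ is primal Lipschitzian if and only if the subdifferential of the conjugate $\varphi^*$ is. Section 3.1 establishes the finiteness result on which the theorem rests, and Section 3.2 completes the proof.

### 3.1 Cones of matrices

For a subspace $K$ of $\mathbb R^n$, let $\mathscr Z_K$ be the space of $n\times n$ matrices $Z$ with $ZK=Z^\top K=\{0\}$. We call a matrix *positive on* a subspace if its quadratic form is positive definite there.

A monotone matrix and its transpose have the same kernel. It follows that $G$ is cocoercive if and only if, for some subspace $H$, it belongs to $\mathscr Z_H$ and is positive on $H^\perp$.

**Proposition 2** *A set $\mathscr W$ of $n\times n$ matrices lies in $\operatorname{pos}\mathscr G$ for some finite set $\mathscr G$ of cocoercive matrices if and only if for each unit vector $\ell$ there is a $c(\ell)>0$ with*

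$$\|W\ell\|+\|W^\top\ell\|\le c(\ell)\langle\ell,W\ell\rangle\qquad\text{for all }W\in\mathscr W.\tag{8}$$

*Proof* For fixed $\ell$ and cocoercive $G$, either $\langle\ell,G\ell\rangle>0$ or $G\ell=G^\top\ell=0$. So finitely many such matrices satisfy (8) with a common constant, and so do their nonnegative combinations.

Conversely, fix the function $c$. For a subspace $K$, let $\mathscr W_K$ be the set of *all* matrices satisfying the inequality in (8) for every unit vector $\ell\in K$. This is a closed convex cone, invariant under addition of elements of $\mathscr Z_K$. We show by induction on $\dim K$ that

$$\mathscr W_K\subset\operatorname{pos}\mathscr G_K+\mathscr Z_K\tag{9}$$

for some finite set $\mathscr G_K$ of cocoercive matrices. The case $K=\mathbb R^n$ proves the proposition. The case $K=\{0\}$ is trivial, because then $\mathscr Z_K$ contains every matrix.

Let $K\ne\{0\}$. Let $\Sigma$ be the compact set of matrices in $\mathscr W_K$ that have norm one and are orthogonal to $\mathscr Z_K$, both in the Frobenius sense. Every element of $\mathscr W_K\setminus\mathscr Z_K$ is a positive multiple of an element of $\Sigma$ plus an element of $\mathscr Z_K$. By compactness, it therefore suffices to obtain an inclusion of the form (9) for a neighborhood in $\Sigma$ of each $W_0\in\Sigma$.

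The quadratic form of $W_0$ is nonnegative on $K$, so its zeros in $K$ form a subspace $H$. By the inequality in (8), $W_0\in\mathscr Z_H$. As $W_0\notin\mathscr Z_K$, we have $H\ne K$. The matrix $W_0$ is positive on $V=K\cap H^\perp$.

Choose a polytope $P$ that is a neighborhood of $W_0$ in $\mathscr Z_H$ and whose members are all positive on $V$. Let $Z$ be a vertex of $P$. For large $t$ the matrix $Z+t\Pi_{K^\perp}$ is positive on $V\oplus K^\perp=H^\perp$. It also belongs to $\mathscr Z_H$, so it is cocoercive. As $\Pi_{K^\perp}\in\mathscr Z_K$, we obtain a finite set $\mathscr G'$ of cocoercive matrices with

$$P\subset\operatorname{pos}\mathscr G'+\mathscr Z_K.\tag{10}$$

Since $\Sigma\subset\mathscr W_H$, the induction hypothesis lets us write each $W\in\Sigma$ as

$$W=\sum_{G\in\mathscr G_H}\mu_GG+Z_W,\qquad\mu_G\ge0,\quad Z_W\in\mathscr Z_H.\tag{11}$$

We may assume that no member of $\mathscr G_H$ lies in $\mathscr Z_H$. Put $\operatorname{tr}_HW=\sum_i\langle h_i,Wh_i\rangle$, where the $h_i$ form an orthonormal basis of $H$. This functional vanishes on $\mathscr Z_H$, and it is positive at each cocoercive matrix outside $\mathscr Z_H$. From (11),

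$$\sum_{G\in\mathscr G_H}\mu_G\operatorname{tr}_HG=\operatorname{tr}_H(W-W_0).$$

Thus every $\mu_G$ tends to zero as $W\to W_0$, and so $Z_W\to W_0$. For $W$ near $W_0$ we then have $Z_W\in P$. Now (10) and (11) give $W\in\operatorname{pos}(\mathscr G_H\cup\mathscr G')+\mathscr Z_K$, as required. ∎

For symmetric matrices with uniformly bounded condition numbers, the conclusion is a lemma of Motzkin and Wasow [9]. Proposition 2 says exactly how a family may approach singular matrices while retaining that conclusion.

**Lemma 3** *Let $\mathscr G$ be a finite set of cocoercive matrices. The collection of all locally Lipschitzian $g:\mathbb R^n\to\mathbb R^n$ whose Jacobians lie in $\operatorname{pos}\mathscr G$ almost everywhere is fan monotone.*

*Proof* Let $G\in\mathscr G$ be nonzero, with kernel $H$. Each unit vector of $H^\perp$ has a neighborhood in $H^\perp$ that is a polyhedral cone $C_0$ with $\langle\xi',G\xi\rangle\ge0$ for all $\xi,\xi'\in C_0$. Finitely many of the cones $C=C_0+H$ cover $\mathbb R^n$, and each satisfies $GC\subset C^*$.

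This inclusion passes to subcones. Intersecting the covers for the different $G$, we obtain a finite cover of $\mathbb R^n$ by polyhedral cones $C$ such that $WC\subset C^*$ for every $W\in\operatorname{pos}\mathscr G$.

Fix $\xi\in C$. By the theorems of Rademacher and Fubini, for almost every $x$,

$$g(x+\xi)-g(x)=\int_0^1Dg(x+s\xi)\,\xi\,ds\in C^*.\tag{12}$$

By continuity, $g(x+\xi)-g(x)\in C^*$ for every $x$. Now apply Lemma 1. ∎

### 3.2 Proof of the structure theorem

*Proof of Theorem 3* Lemma 1 and Theorem 1 show that (c) implies (a).

Assume (b). By Lemma 3, the pairs $(\xi+\varepsilon\eta,\eta+\varepsilon\xi)$ formed from increments of $\mathscr F$ all lie in one finite union of sets $C\times C^*$. This union is closed, so letting $\varepsilon\downarrow0$ gives (c).

Assume (a). By Theorem 1, $\mathscr F$ and $\mathscr F^{-1}$ are conically monotone, say with functions $\delta$ and $\delta^*$. Let $\mathscr W$ be the set of Jacobians of all the $T^\varepsilon$ at their points of differentiability. By Proposition 2, (b) will follow if we verify (8).

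Let $W\in\mathscr W$. Lemma 2(a) gives $\langle\ell,W\zeta\rangle\ge0$ whenever $\|\zeta-\ell\|<\delta(\ell)/2$. Taking the infimum over $\zeta$, we obtain

$$\tfrac12\delta(\ell)\|W^\top\ell\|\le\langle\ell,W\ell\rangle.\tag{13}$$

It remains to bound $\|W\ell\|$. As $T^\varepsilon$ is strongly monotone, $W$ is invertible and $W^{-1}$ is a Jacobian of $(T^{-1})^\varepsilon$. So for every unit vector $a$,

$$\tfrac12\delta^*(a)\|W^{-\top}a\|\le\langle a,W^{-1}a\rangle .$$

Since $W^{-\top}a\ne0$, it follows that $\langle a,W^{-1}\omega\rangle>0$ for each $\omega\in\Gamma(a,\delta^*(a)/2)$. Consequently $W\ell$ lies outside this cone whenever $a\perp\ell$.

The unit vector $W\ell/\|W\ell\|$ therefore belongs to

$$\{e\mid\|e\|=1,\ \langle\ell,e\rangle\ge0\}\;\setminus\bigcup_{a\perp\ell,\ \|a\|=1}\Gamma(a,\delta^*(a)/2).$$

This set is compact, is independent of $W$, and contains no vector orthogonal to $\ell$. Hence $\langle\ell,\cdot\rangle$ has a positive lower bound on it. Together with (13), this proves (8).

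Finally, let $\mathscr F$ consist of subdifferentials. If it is primal Lipschitzian then (13) holds. The Jacobians are now symmetric, so (13) already gives (8), and (b) follows. If $\mathscr F$ is dual Lipschitzian, apply this argument to $\mathscr F^{-1}$, which consists of the subdifferentials of the conjugates, and then use Lemma 1. ∎

### 3.3 Applications

For smooth operators the regularization can be removed from the statement.

**Corollary 2**

*a. A collection of monotone $C^1$ functions on $\mathbb R^n$ is primal and dual Lipschitzian if and only if all its Jacobians lie in a cone generated by finitely many cocoercive matrices.*

*b. The gradients of a collection of convex $C^2$ functions on $\mathbb R^n$ are primal Lipschitzian if and only if there is one matrix $B$ such that every Hessian has the form $B^\top DB$, with $D$ diagonal and nonnegative.*

*Proof* Sufficiency follows from Lemma 3 and Theorem 3. For necessity, let $W=Df(x)$. The function $f^\varepsilon$ is $C^1$, and its Jacobian at $x+\varepsilon f(x)$ is $(W+\varepsilon I)(I+\varepsilon W)^{-1}$. By Theorem 3 and continuity, this matrix lies in $\operatorname{pos}\mathscr G$. Letting $\varepsilon\downarrow0$ shows that $W$ does too.

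For (b), replace each generator by its symmetric part, write that part as a sum of matrices $bb^\top$, and use the vectors $b$ as the rows of $B$. ∎

For example, $\log\sum_ie^{x_i}$ passes this test, because its Hessian is a nonnegative combination of the matrices $(e_i-e_j)(e_i-e_j)^\top$. The smooth, strongly convex function $e^{\|x\|^2}$ fails it when $n\ge2$. Indeed, a closed cone containing its Hessians $2e^{\|x\|^2}(I+2xx^\top)$ contains every matrix $vv^\top$, whereas $vv^\top=B^\top DB$ with $v\ne0$ requires $v$ to be parallel to a row of $B$.

The next application concerns weighted least squares. Dikin [1], Stewart [15], and Todd [16] proved that the solution operator is bounded over all positive diagonal weights. Forsgren and Sporre [2] extended this to nonnegative combinations of finitely many fixed positive semidefinite matrices. Their sufficient condition is also necessary.

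**Corollary 3** *Let $\mathscr W$ be a set of symmetric positive definite $n\times n$ matrices. Then*

$$\sup_{W\in\mathscr W}\|(L^\top WL)^{-1}L^\top W\|<\infty$$

*for every matrix $L$ with $n$ rows and full column rank if and only if, for one matrix $B$, each $W\in\mathscr W$ has the form $B^\top DB$ with $D$ diagonal and nonnegative.*

*Proof* Taking $L$ to be a single column gives (8). Proposition 2 then yields $B$, as in the preceding proof. Conversely, apply Corollary 2(b) with $S(u)=u+\operatorname{im}L$ and $w=0$. The solution of (2) is then $u-L(L^\top WL)^{-1}L^\top Wu$. ∎

Theorem 3 also applies to nonsmooth functions.

**Corollary 4** *The subdifferential of a norm on $\mathbb R^n$ is primal Lipschitzian if and only if the norm is polyhedral.*

*Proof* The inverse of the subdifferential is $N_P$, where $P$ is the dual unit ball. By Theorem 3 and Lemma 1, the property holds exactly when $N_P$ is fan monotone. This is so if $P$ is polyhedral.

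Conversely, suppose that the increments of $N_P$ lie in a finite union of sets $C\times C^*$. Let $x$ be a boundary point of $P$ having a unique unit normal $v$. If $\langle v,\xi\rangle>0$, then $x-s\xi\in P$ for small $s>0$, so $(s\xi,v)$ is an increment. Hence the halfspace $\{\xi\mid\langle v,\xi\rangle\ge0\}$ is the union of those cones $C$ for which $v\in C^*$.

There are finitely many such unions, and so finitely many such $v$. A closed convex set with nonempty interior is the intersection of its tangent halfspaces [12, Theorem 18.8]. Thus $P$ is polyhedral. ∎

As a nonsymmetric application, consider traffic equilibrium on a fixed network. The feasible arc flows form a graph-convex polyhedral multifunction of the demands. Suppose that the arc cost function is $C^1$ on $\mathbb R^n$ and that its Jacobians $W$ are diagonally dominant by rows and by columns:

$$r_i:=w_{ii}-\sum_{j\ne i}|w_{ij}|\ge0,\qquad c_i:=w_{ii}-\sum_{j\ne i}|w_{ji}|\ge0 .$$

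Such matrices form a polyhedral cone, and they satisfy

$$2\langle\xi,W\xi\rangle=\sum_i(r_i+c_i)\xi_i^2+\sum_{i\ne j}|w_{ij}|\,(\xi_i+\xi_j\operatorname{sgn}w_{ij})^2 .$$

This quantity is nonnegative and vanishes only if $W\xi=0$, so every such matrix is cocoercive. By Corollary 2(a), the set of equilibrium arc flows is Lipschitzian in the demands on its domain. The modulus depends only on the network, and not on the cost function.

## 4 Operators with only the primal property

For operators that are not subdifferentials, both halves of Theorem 3(a) are needed. Consider the matrices

$$W_s=\begin{bmatrix}1&s\\0&s^2\end{bmatrix},\qquad0<s\le1 .$$

They are uniformly bounded and satisfy $\langle\ell,W_s\ell\rangle\ge\frac34\ell_1^2$. For $\ell=\pm e_2$ they satisfy $W_s^\top\ell=s^2\ell$. So for each $\ell$ an inequality of the form (13) holds uniformly in $s$. The collection is therefore conically monotone, hence primal Lipschitzian. But $\|W_se_2\|/\langle e_2,W_se_2\rangle\ge1/s$, so (8) fails. By Proposition 2 and Corollary 2(a), the collection is not dual Lipschitzian.

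Some finite structure survives even here. The angle condition (6) can degenerate only near finitely many subspaces.

**Proposition 3** *Let $\mathscr F$ be primal Lipschitzian.*

*a. There is a finite union $\Lambda$ of proper subspaces such that, for each closed cone $C$ with $C\cap\Lambda\subset\{0\}$, the increments with $\xi\in C$ satisfy (6) for some common $\delta>0$.*

*b. Suppose also that $\mathscr F$ is invariant under $T\mapsto UTU^\top$ for all $U$ in a connected group of orthogonal matrices acting irreducibly on $\mathbb R^n$. Then all members of $\mathscr F$ are $\delta$-monotone for some common $\delta>0$.*

*Proof* Let $\mathscr W$ be the closed convex cone generated by the Jacobians of all the $T^\varepsilon$. Its members satisfy (13). So the quadratic form of each $W\in\mathscr W$ is nonnegative and vanishes exactly on $\ker W^\top=\ker W$.

We claim that only finitely many kernels occur. Otherwise there are distinct kernels $K_k=\ker W_k$, all of one dimension, converging to a subspace $K$ different from each of them. Countably many proper subspaces cannot cover $K$, so some unit vector $\ell\in K$ lies in no $K_k$. The vector $W_k^\top\ell$ is nonzero and orthogonal to $K_k$. Therefore

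$$\tfrac12\delta(\ell)\le\frac{\langle W_k^\top\ell,\ell\rangle}{\|W_k^\top\ell\|}\le\operatorname{dist}(\ell,K_k)\to0,$$

a contradiction.

Let $\Lambda$ be the union of the kernels of the nonzero members of $\mathscr W$. Given $C$, choose a closed cone $C'$ with $C\setminus\{0\}\subset\operatorname{int}C'$ and $C'\cap\Lambda\subset\{0\}$. By compactness there is a $\delta>0$ such that

$$\langle\zeta,W\zeta\rangle\ge\delta\|W\|\,\|\zeta\|^2\ge\delta\|\zeta\|\,\|W\zeta\|\qquad(\zeta\in C',\ W\in\mathscr W).$$

Integrating as in (12) gives (6) for the increments of $T^\varepsilon$ whose first component lies in $C'$. Letting $\varepsilon\downarrow0$ proves (a).

Under the hypothesis of (b), the group permutes the finitely many kernels. Being connected, it leaves each of them invariant. Irreducibility then gives $\Lambda\subset\{0\}$, so we may take $C=\mathbb R^n$. ∎

This separates functions of vectors from their matrix analogues. For $1<r<\infty$, the gradient of $\sum_i|x_i|^r$ is fan monotone. The corresponding function $\sum_i\sigma_i(X)^r$ of the singular values of a $k\times k$ matrix, with $k\ge3$, is invariant under the irreducible action of $SO(k)\times SO(k)$. On positive diagonal matrices its Hessian is a multiple of $\operatorname{diag}(x_i^{r-2})$. For $r\ne2$ these matrices have unbounded condition numbers, which (6) does not allow. Its gradient is therefore primal Lipschitzian only for $r=2$.

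All of the necessity results above concern global bounds that hold for every $S$ and uniformly in $w$. They leave room for Lipschitz continuity with a particular constraint system or a particular constant term. The sufficiency results do not extend to perturbations of $A$, since the example discussed in [11, Section 4] excludes that even for $T=I$.
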